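# Worst-case sampling error for stochastic differential variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the convergence estimate of Guan, Nguyen and Peng for the sample average approximation of stochastic differential variational inequalities can be improved. The horizon is $[0,1]$ and the state lies in $\mathbb R^n$. The scenario velocities are bounded by one and $L$-Lipschitz in the state, and their mean is $1$-Lipschitz. With $N$ samples and a fixed confidence level, the best dimension-free error bound has exact order $N^{-1/2}+L^{-1}\log(1+e^L/N)$. If $n$ is at least a fixed positive power of $N$, the Monte Carlo rate is lost at a threshold of exact order $L\asymp\log N+\sqrt{N\log N/n}$. For $4\le n\le N$, we also determine the order of the worst-case error when $L\ge C\sqrt{N/n}\,\log^2(eN)$. The true solution is constant in all our examples.

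**Mathematics Subject Classification (2020).** 90C15, 90C33, 65C05

**Keywords.** Stochastic differential variational inequality, P-function, sample average approximation, lower bound

## 1. Introduction

A differential variational inequality couples an ordinary differential equation with an equilibrium problem; see Pang and Stewart [16]. When the equilibrium problem has random data, one obtains a stochastic differential variational inequality (SDVI). Guan, Nguyen and Peng [11] consider the system

$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\big(B(t,x(t),\xi)\,y(t,\xi)\big),\\
y(t,\xi)\in \mathbf{SOL}\big(K,\,G(t,x(t),\xi)+F(\xi,\cdot)\big),\\
x(0)=x_0\in\mathbb R^n,
\end{cases}\tag{1.1}
$$

where $K\subseteq\mathbb R^m$ is closed and convex and $\mathbf{SOL}$ denotes the solution set of the variational inequality. The sample average approximation (SAA) replaces the expectation by an average over $N$ independent samples, which are kept for the whole time interval.

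For uniform P-functions, [11, Theorem 4.4] states that the probability of a given trajectory error decays exponentially in $N$. Two different Lipschitz constants enter its proof. The constant of the mean velocity enters Gronwall's inequality. The constant of a single scenario, which grows as the P-function modulus decreases, enters a uniform law of large numbers together with the dimension. Convergence theorems for related models can be found in [5–7, 15].

We normalize the first constant to one and call the second $L$. Covering arguments then give an error of order $\sqrt{n/N}$ up to logarithms, while a direct Gronwall argument gives $e^L/\sqrt N$. A single trajectory visits little of the state space, so it is not clear that either loss is real.

Let $\mathcal E(N,n,L)$ be the worst-case error on $[0,1]$ at confidence $3/4$, for velocities bounded by one (Definition 2.1). We prove the following.

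(i) The best dimension-free bound is

$$
\sup_n\mathcal E(N,n,L)\asymp \frac1{\sqrt N}+\frac1L\log\Big(1+\frac{e^L}{N}\Big),\tag{1.2}
$$

and this order is attained once $n\ge CN\log^3(eN)$ (Theorems 3.2 and 4.3). For $L=a\log N$ with fixed $a>0$, the order is $N^{-1/2}$ if $a\le1/2$ and $N^{a-1}/\log N$ if $1/2<a\le1$. If $a>1$, the error does not tend to zero.

(ii) Fix $\alpha\in(0,1]$, let $n\ge N^\alpha$, and put

$$
L_*=\log N+\sqrt{N\log N/n}.
$$

If $L\le c_\alpha L_*$, then $\mathcal E\le C_\alpha N^{-1/2}$. If $L\ge CL_*$, then $\sqrt N\,\mathcal E\to\infty$ as $N\to\infty$ (Theorems 3.3 and 4.5).

(iii) Put $\Lambda=L\min\{1,\sqrt{n/N}\}$. If $n\ge4$ and $\Lambda\ge C\log^2(eN)$, then

$$
\mathcal E(N,n,L)\asymp\min\Big\{1,\sqrt{\frac{n\log\Lambda}{N}}\Big\}\tag{1.3}
$$

(Theorems 3.4 and 4.4). Thus the dimension and the logarithm produced by covering arguments both occur along actual trajectories.

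The lower bounds in (i) and (iii) hold even if the mean velocity vanishes identically and $y$ is the projection of a linear function of $x$ onto a polytope. As usual for worst-case bounds, the examples depend on $N$, $n$ and $L$. We place no restriction on $m$ or on the number of facets. We do not determine the order of $\mathcal E$ throughout the range between (ii) and (iii).

Several ideas come from learning theory. The upper bounds use the stability method of [12] and the second moment argument of [4, 10]. Lower bounds on stability were given in [19], but instability alone does not imply a large sampling error. The closest constructions are the overfitting examples for nonsmooth convex optimization in [1, 9, 14]. From Livni [14] we take the idea of storing the sample in the state and interpolating along all possible trajectories. From Feldman [9] we take the use of many well-separated directions. Exploiting the signs of empirical means is familiar from adaptive data analysis [8].

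In our setting the velocity is Lipschitz, so the stored information acts only weakly until it has been amplified. The main work is to determine how fast this can happen.

Section 2 fixes the class of problems and collects some lemmas. Upper and lower estimates are proved in Sections 3 and 4. Section 5 shows that the losses are caused by reusing the sample.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $P_K$ for the projection onto $K$. Constants $c,C>0$, including those implied by $\asymp$, are absolute unless a dependence is indicated. A *tent* on an interval is the function that rises linearly from zero to one at the midpoint, returns linearly to zero, and vanishes elsewhere.

**Definition 2.1.** For $L\ge1$, let $\mathcal C(n,L)$ consist of the problems (1.1) on $[0,1]$ with the following properties. The variational inequality has a unique solution $\bar y(t,x,\xi)$. The scenario velocity

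$$
g(t,x,\xi)=f(t,x)+B(t,x,\xi)\bar y(t,x,\xi)
$$

is continuous in $(t,x)$ and measurable in $\xi$, and

- $(H_1)$ $\|g(t,x,\xi)\|\le1$;
- $(H_2)$ $g(t,\cdot,\xi)$ is $L$-Lipschitz;
- $(H_3)$ $\Phi(t,\cdot):=\mathbb E g(t,\cdot,\xi)$ is $1$-Lipschitz.

Let $x^*$ and $x^N$ be the unique solutions, starting at $x_0$, of

$$
\dot x=\Phi(t,x)\qquad\text{and}\qquad \dot x=\Phi_N(t,x):=\frac1N\sum_{l=1}^N g(t,x,\xi_l).
$$

Then $\mathcal E(N,n,L)$ is the infimum of the $\varepsilon>0$ such that $\mathcal P\{\max_t\|x^N(t)-x^*(t)\|>\varepsilon\}\le1/4$ for every problem in $\mathcal C(n,L)$.

Clearly $\mathcal E\le2$, and $\mathcal E$ is nondecreasing in $n$ and $L$.

**Remark 2.2.** Suppose that $(A_1)$–$(A_3)$ of [11] hold, $K$ is bounded, and the P-function modulus is at least $\eta>0$. In the notation used there, $(H_2)$ holds with $L=L_f+L_B\max_{y\in K}\|y\|+B_sL_G/\eta$. Conversely, every $g$ as in Definition 2.1 arises from (1.1) with $f=0$, $B=I$, $K=\mathbb B$, $F(\xi,y)=y/L$ and $G=-g/L$.

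**Lemma 2.3.** [17, Theorem 3.5] If $V_1,\dots,V_N$ are independent centered vectors in a Euclidean space and $\|V_l\|\le M$, then

$$
\mathcal P\Big\{\Big\|\frac1N\sum_l V_l\Big\|>\frac{sM}{\sqrt N}\Big\}\le2e^{-s^2/2},\qquad s>0.
$$

**Lemma 2.4.** For $d\ge3$ and $0<\mu<1$, there are at least $(1-\mu^2)^{-(d-2)/2}$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value at most $\mu$.

**Proof.** For a maximal family, the sets $\{v:|\langle u,v\rangle|>\mu\}$ cover the sphere. If $U$ is uniform on the sphere, each has measure at most $\mathcal P\{U_1^2+U_2^2>\mu^2\}=(1-\mu^2)^{(d-2)/2}$. □

**Lemma 2.5.** Let $\xi$ have a symmetric law on $\{\pm e_1,\dots,\pm e_D\}$. Put $Y=\sum_{l=1}^N\xi_l$ and suppose $\nu_j:=N\mathcal P\{\xi\in\{\pm e_j\}\}>0$. Then, for every integer $k$ and every index set $I$,

$$
\mathbb E|Y_j|\ge\tfrac12\min\{\nu_j,\sqrt{\nu_j}\},\qquad \mathcal P\{Y_j=k\}\le\nu_j^{-1/2},\qquad \operatorname{Var}\Big(\frac1N\sum_{j\in I}|Y_j|\Big)\le\frac1N .
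$$

**Proof.** We have $\mathbb EY_j^2=\nu_j$ and $\mathbb EY_j^4\le\nu_j+3\nu_j^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\nu_j/\sqrt{1+3\nu_j}$, and hence the first bound.

Given the number $M$ of samples equal to $\pm e_j$, each value of $Y_j$ has probability at most $(1+M)^{-1/2}$. Since $\mathbb E(1+M)^{-1}\le1/\nu_j$, the second bound follows.

Replacing one sample changes the last average by at most $2/N$, so the Efron–Stein inequality [3, Corollary 3.2] gives the third. □

## 3. Upper estimates

Fix a problem in $\mathcal C(n,L)$ and put $Z=\Phi_N-\Phi$. By $(H_3)$ and Gronwall's inequality,

$$
\|x^N(t)-x^*(t)\|\le e\int_0^t\|Z(s,x^N(s))\|\,ds.\tag{3.1}
$$

Write $S=(\xi_1,\dots,\xi_N)$. Let $S^i$ and $S^{ij}$ be obtained by replacing the indicated entries with independent copies. The next lemma is a vector version of the argument in [4, 10].

**Lemma 3.1.** Let $X=X(S)\in\mathbb R^n$ satisfy $\|X(S)-X(S^i)\|_{L^2}\le\delta$ for all $i$. Then, for every $t$,

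$$
\|Z(t,X)\|_{L^2}\le 2N^{-1/2}+4L\delta .
$$

**Proof.** The function $h(x,\xi)=g(t,x,\xi)-\Phi(t,x)$ is centered, bounded by $2$ and $2L$-Lipschitz in $x$. Set $h_i=\mathbb E[h(X(S^i),\xi_i)\mid S]$, and let $\mathbb E_j$ denote integration in $\xi_j$. Then $\mathbb E_ih_i=0$. Comparing $X(S^i)$ with $X(S)$ and with $X(S^{ij})$, Jensen's inequality gives

$$
\|h(X,\xi_i)-h_i\|_{L^2}\le2L\delta,\qquad \|h_i-\mathbb E_jh_i\|_{L^2}\le2L\delta\quad(j\ne i).
$$

Since $\mathbb E_ih_i=\mathbb E_jh_j=0$, for $i\ne j$ we have

$$
\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle h_i-\mathbb E_jh_i,\;h_j-\mathbb E_ih_j\rangle\le(2L\delta)^2 .
$$

Hence $\|N^{-1}\sum_i h_i\|_{L^2}\le2N^{-1/2}+2L\delta$, and the triangle inequality completes the proof. □

**Theorem 3.2.** For all $N,n\ge1$ and $L\ge1$,

$$
\mathcal E(N,n,L)\le C\Big(\frac1{\sqrt N}+\frac1L\log\Big(1+\frac{e^L}N\Big)\Big).
$$

**Proof.** Replacing one sample changes $\Phi_N$ by at most $2/N$, and therefore changes $x^N(t)$ by at most $2e^{Lt}/(LN)$. Put $u(t)=e^{Lt}/N$. Lemma 3.1 and $\|Z\|\le2$ give

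$$
\mathbb E\|Z(t,x^N(t))\|\le\frac2{\sqrt N}+8\min\{1,u(t)\}\le\frac2{\sqrt N}+\frac{16u(t)}{1+u(t)} .
$$

Integrate in $t$, and apply (3.1) and Markov's inequality. □

In finite dimension, the growth rate $L$ in this proof can be replaced by a smaller effective rate.

**Theorem 3.3.** For each $\alpha\in(0,1]$ there are $c_\alpha,C_\alpha>0$ such that $\mathcal E(N,n,L)\le C_\alpha N^{-1/2}$ whenever $N\ge2$, $n\ge N^\alpha$ and $1\le L\le c_\alpha L_*$.

**Proof.** If $L\le\frac12\log N$, use Theorem 3.2. Otherwise, taking $c_\alpha\le1/4$, we have $L\le2c_\alpha\sqrt{N\log N/n}\le N$.

Choose an $N^{-2}$-net of $x_0+\mathbb B$ with at most $(3N^2)^n$ points. Put $\kappa=C_1L\sqrt{n\log N/N}$ and fix $t$. If the absolute constant $C_1$ is large, Lemma 2.3 and a union bound show that $Z(t,\cdot)$ is $\kappa$-Lipschitz on the net with probability at least $1-N^{-2}$. Choose $c_\alpha$ so small that $\kappa\le(\alpha/4)\log N$.

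The variable

$$
V_t=\sup_{x,x'\in x_0+\mathbb B}\big(\|Z(t,x)-Z(t,x')\|-\kappa\|x-x'\|\big)
$$

lies in $[0,4]$. On the above event it is at most $(2\kappa+4L)N^{-2}\le6/N$. Thus $\|V_t\|_{L^2}\le10/N$.

All trajectories stay in $x_0+\mathbb B$. The distance $d(t)$ between the trajectories for $S$ and $S^i$ therefore satisfies $\dot d\le(1+\kappa)d+V_t+2/N$ almost everywhere. Lemma 3.1 applies with $\delta=12e^{1+\kappa}/N$, and

$$
L\delta\le CN^{-1/2}N^{-\alpha/4}\sqrt{\log N}\le C_\alpha N^{-1/2}.
$$

We conclude by (3.1) and Markov's inequality. □

**Theorem 3.4.** For all $N,n\ge1$ and $L\ge1$,

$$
\mathcal E(N,n,L)\le C\min\big\{1,\sqrt{n\log(e+\Lambda)/N}\big\}.
$$

**Proof.** Since $\mathcal E\le 2$, we may assume $n\le N$. Fix $t$ and $r>0$. By Lemma 2.3, the process $u\mapsto\|Z(t,x^*(t)+u)\|$ has sub-Gaussian increments for the metric $N^{-1/2}\min\{L\|u-u'\|,2\}$. Dudley's entropy inequality [18, Section 8.1] gives

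$$
\mathbb E\sup_{\|u\|\le r}\|Z(t,x^*(t)+u)\|\le\frac1{\sqrt N}+C\sqrt{\frac nN}\int_0^2\sqrt{\log\Big(1+\frac{2Lr}s\Big)}\,ds\le C\sqrt{\frac{n\log(e+Lr)}N}.
$$

Apply (3.1) at the first time the error reaches $r$. By Markov's inequality, such a time exists with probability at most $Cr^{-1}\sqrt{n\log(e+Lr)/N}$.

For $r=M\sqrt{n\log(e+\Lambda)/N}$ with $M\ge1$, this is at most $C\sqrt{2+\log(2M)}/M$. It is below $1/4$ when $M$ is a large absolute constant. □

## 4. Lower estimates

All examples below have $x_0=0$, $x^*\equiv0$ and finitely many scenarios. Their data are Lipschitz in $(t,x)$, and $F(\xi,y)=\eta y$ with $\eta>0$. With $K$ regarded as one block, they satisfy the hypotheses of [11, Theorem 4.4], including the contraction condition with step $1/\eta$.

### 4.1. Lower estimates for projection problems

Call (1.1) a *projection problem* if $\Phi\equiv0$, $K$ is a polytope, and

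$$
f=0,\qquad F(\xi,y)=\frac y{2L},\qquad G(t,x,\xi)=-A(\xi)x,\qquad B=B(t,\xi),
$$

where $\|A\|\le1$ and $\|B\|\le1$. In this case $\bar y=P_K(2LA(\xi)x)$.

We first represent Lipschitz maps by projections. The argument is related to the convex-analytic proof of Kirszbraun's theorem in [2]. Let $\Pi$ select the middle component of $\mathbb R^n\times\mathbb R^n\times\mathbb R$. For a nonempty compact convex set $Q\subset\mathbb R^n\times\mathbb B\times\mathbb R$, put

$$
T_Q(x)=\Pi P_Q(2Lx,0,0).
$$

**Lemma 4.1.** The map $T_Q:\mathbb R^n\to\mathbb B$ is $L$-Lipschitz. If $X\subset\mathbb R^n$ is nonempty and compact, and $h:X\to\mathbb B$ has Lipschitz constant less than $L$, then $h=T_Q$ on $X$ for some $Q$.

**Proof.** Let $(p_1,p_2,p_3)$ be the difference of the projections corresponding to $x$ and $x'$. Firm nonexpansiveness gives

$$
\|p_2\|^2\le2L\langle p_1,x-x'\rangle-\|p_1\|^2\le L^2\|x-x'\|^2 .
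$$

For the second assertion, put $k(x)=(H^2+L^2\|x\|^2-\|h(x)\|^2)^{1/2}$. Its Lipschitz constant on $X$ tends to zero as $H\to\infty$, so $(h,k)$ is $L$-Lipschitz for large $H$.

Let $U(x)=(Lx,h(x),k(x))$ and $Q=\operatorname{conv}U(X)$. Since $L^2\|x\|^2-\|h(x)\|^2-k(x)^2$ is constant, for $x,x'\in X$ we have

$$
2\langle(2Lx,0,0)-U(x),\,U(x')-U(x)\rangle=\|h(x')-h(x)\|^2+|k(x')-k(x)|^2-L^2\|x'-x\|^2\le0 .
$$

Hence $P_Q(2Lx,0,0)=U(x)$. □

For the rest of this subsection, $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_D\}$. We denote the sample mean by $\bar\xi$ and its finite set of possible values by $\mathcal M$.

**Proposition 4.2.** Let $b,\Delta\in(0,1]$, $\mu\in(0,1)$ and $\ell=(1-\mu)L$, with $b\ell\ge4$. Suppose that

- (a) $W\in\mathbb R^{n_1\times D}$ has columns of norm at most one, and $\|W(\zeta-\zeta')\|\ge\Delta$ for distinct $\zeta,\zeta'\in\mathcal M$;
- (b) there are unit vectors $u_a\in\mathbb R^{n_2}$, $a\in\{\pm1\}^D$, with $|\langle u_a,u_{a'}\rangle|\le\mu$ for $a\ne a'$.

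Then there is a projection problem in $\mathcal C(n_1+n_2,L)$ such that, for every sample with $\|\bar\xi\|_1\ge b$,

$$
\|x^N(1)\|>\frac1\ell\log\big(1+(1-\mu)\Delta e^{b\ell-5}\big).\tag{4.1}
$$

**Proof.** Let $a(\zeta)$ be the sign vector of $\zeta$, with zeros replaced by $1$. Put $r_0=\Delta/(2L)$ and $\psi(r)=\min\{1,\ell\max(r,r_0)\}$. On the compact set

$$
X=\{(W\zeta/L,\;ru_{a(\zeta)}):\zeta\in\mathcal M,\ 0\le r\le1\}
$$

define $h_j(W\zeta/L,ru_a)=(0,a_j\psi(r)u_a)$ for $j\le D$, where $a=a(\zeta)$.

Between points with the same sign vector, $h_j$ is $\ell$-Lipschitz. For points $x,x'$ with different sign vectors and radii $r,r'$,

$$
\begin{aligned}
\|h_j(x)-h_j(x')\|^2&\le(1+\mu)\ell^2(r^2+r'^2+2r_0^2),\\
\|x-x'\|^2&\ge4r_0^2+(1-\mu)(r^2+r'^2).
\end{aligned}
$$

Thus $h_j$ has Lipschitz constant at most $L\sqrt{1-\mu^2}<L$. By Lemma 4.1, $h_j=T_{Q_j}$ on $X$ for some $Q_j$.

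Take $K=\{1\}\times Q_1\times\dots\times Q_D$, with elements $(y_0,y_1,\dots,y_D)$. Let $A(\pm e_j)x$ equal $(x,0,0)$ in block $j$ and zero elsewhere. Let $\varphi$ be the tent on $[0,2/L]$. Let $\theta$ vanish up to $2/L$, rise linearly to one at $3/L$, and then remain equal to one. Define

$$
B(t,\pm e_j)y=\pm\big(\varphi(t)y_0(We_j,0)+\theta(t)\Pi y_j\big).
$$

Since $\varphi\theta=0$, we have $\|B\|\le1$, and Lemma 4.1 gives $(H_1)$ and $(H_2)$. The velocity is odd in $\xi$, so $\Phi\equiv0$.

At time $2/L$ the SAA state is $(W\bar\xi/L,0)$. By uniqueness, it subsequently equals $(W\bar\xi/L,\,r(t)u_{a(\bar\xi)})$, where

$$
\dot r=\|\bar\xi\|_1\,\theta(t)\psi(r),\qquad r(2/L)=0 .
$$

This curve stays in $X$ because $0\le\dot r\le1$.

Suppose $\|\bar\xi\|_1\ge b$. Then $r$ reaches $r_0$ by time $3/L+1/(b\ell)\le4/(b\ell)$. Since $\psi(r)\ge1-e^{-\ell r}$, from that time on the function $R=e^{\ell r}-1$ satisfies $\dot R\ge b\ell R$. Consequently

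$$
R(1)\ge\ell r_0e^{b\ell-4}=\tfrac12(1-\mu)\Delta e^{b\ell-4},
$$

which gives (4.1).

Finally, approximate each $Q_j$ from inside by polytopes in the Hausdorff metric. The projections converge uniformly on bounded sets, so the finitely many SAA trajectories converge. The strict inequalities (4.1) persist for a close approximation. Conditions $(H_1)$, $(H_2)$ and $\Phi\equiv0$ hold for every approximation. □

**Theorem 4.3.** If $L\ge1$ and $n\ge CN\log^3(eN)$, then

$$
\mathcal E(N,n,L)\ge c\Big(\frac1{\sqrt N}+\frac1L\log\Big(1+\frac{e^L}N\Big)\Big),
$$

even when only projection problems are allowed. In particular, (1.2) holds.

**Proof.** First take $\xi=\pm1$, $K=\{1\}$ and $B=\xi e_1$. The Paley–Zygmund inequality gives $\mathcal P\{|\bar\xi|>1/(3\sqrt N)\}\ge(8/9)^2/3>1/4$. Thus, in every dimension,

$$
\mathcal E(N,n,L)\ge1/(3\sqrt N).\tag{4.2}
$$

This settles the case $L<6$.

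For $6\le L\le L_1:=6+2\log N$, apply Proposition 4.2 with

$$
D=n_1=\lceil4NL\rceil,\quad W=I,\quad\Delta=\frac1N,\quad\mu=\frac1L,\quad b=1-\frac1L,\quad n_2=2+\lceil2L^2D\rceil .
$$

Lemma 2.4 supplies at least $e^D$ vectors. Also $b\ell\ge L-2\ge4$ and $n_1+n_2\le CN\log^3(eN)$.

The expected fraction of samples that share their coordinate index with another sample is at most $N/D\le1/(4L)$. Hence $\|\bar\xi\|_1\ge b$ with probability at least $3/4$. By (4.1) and concavity, the error then exceeds

$$
L^{-1}\log(1+e^{L-8}/N)\ge e^{-8}L^{-1}\log(1+e^L/N).
$$

Together with (4.2), this proves the assertion for $L\le L_1$.

For $L>L_1$, use the example for $L_1$. Indeed, $L^{-1}\log(1+e^L/N)$ is always at most $2$, and at $L_1$ it is at least $1/2$. Multiplying $F$ and $G$ by $L_1/L$ restores the normalization of a projection problem. □

**Theorem 4.4.** If $n\ge4$ and $\Lambda\ge2592\log(eN)$, then

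$$
\mathcal E(N,n,L)\ge c\min\Big\{1,\sqrt{\frac nN\log\frac{\Lambda}{\log(eN)}}\Big\},
$$

even when only projection problems are allowed. In particular, (1.3) holds for $n\ge4$ and $\Lambda\ge2592\log^2(eN)$.

**Proof.** Let $J\ge1$ be the largest integer with $324\cdot8^J\log(eN)\le\Lambda$. Put

$$
n_1=\lfloor n/2\rfloor-1\ge n/5,\qquad n_2=n-n_1,\qquad D=\min\{n_1J,N\}.
$$

It suffices to show that $\mathcal E\ge c\sqrt{D/N}$. By (4.2), we may assume $D\ge64$.

Choose the columns of $W$ to be $D$ distinct vectors $(3N)^{-i}e_p$, with $0\le i<J$ and $p\le n_1$. For distinct $\zeta,\zeta'\in\mathcal M$, the entries of $N(\zeta-\zeta')$ are integers of absolute value less than $3N$. Reading them as digits in base $3N$ shows that $N(3N)^{J-1}W(\zeta-\zeta')$ is a nonzero integer vector. Thus (a) holds with $\Delta=(3N)^{-J}$.

Take $\mu=1-4^{-J}/2$. Lemma 2.4 gives at least $2^{J(n_2-2)}\ge2^D$ vectors, so (b) holds.

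Let $b=\frac14\sqrt{D/N}$. By Lemma 2.5, $\mathbb E\|\bar\xi\|_1\ge2b$ and $\mathcal P\{\|\bar\xi\|_1<b\}\le16/D\le1/4$. Moreover $bL\ge\Lambda/9$, and therefore

$$
b\ell\ge18J\log(eN),\qquad 5+\log\frac1{(1-\mu)\Delta}=5+\log2+J\log(12N)\le\frac{b\ell}2 .
$$

The right side of (4.1) is thus at least $b/2$, as required.

For the last assertion, combine Theorem 3.4 with $\log(\Lambda/\log(eN))\ge\frac12\log\Lambda$. □

### 4.2. The threshold for the Monte Carlo rate

For $n\le N$, the preceding construction needs $L\ge C\sqrt{N/n}\,\log N$. To reach $L_*$, we store a number of empirical signs of order $n\log N$ and discard them gradually as the error grows. At each scale the state determines most of the remaining signs. A colouring resolves the ambiguity, as in coding with side information [20].

**Theorem 4.5.** There is an absolute constant $C_0$ with the following property. For every $\alpha\in(0,1]$ there is $N_0(\alpha)$ such that, if $N\ge N_0(\alpha)$, $n\ge N^\alpha$ and $L\ge C_0L_*$, then

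$$
\mathcal E(N,n,L)\ge N^{-1/2}\exp\big((\log N)^{1/4}\big).
$$

**Proof.** For $n\ge N$ we have $L_*\asymp\log N$. By monotonicity, we may therefore assume $n\le N$ and $L=C_0L_*$. Put

$$
q=\lfloor n/100\rfloor,\qquad J=\lceil\log N\rceil,\qquad\tau=J^{-3}\sqrt{N/q}.
$$

The state consists of $s,z,w\in\mathbb R^q$ and $v_0,v_1\in\mathbb R^{48q}$; any remaining coordinates stay zero. By Remark 2.2, it suffices to construct $g$.

*Step 1. The law and the good samples.* Let $\pi_1,\dots,\pi_J$ be probabilities proportional to $i^{-1/2}$, so that $\pi_i\ge1/(2\sqrt{iJ})$. Let $\xi\in\mathbb R^{q\times J}$ take each value $\pm e_{p,i}$ with probability $\pi_i/(2q)$. Define

$$
Y=\sum_l\xi_l,\qquad\beta_j=\frac1N\sum_{p\le q}\sum_{i\le j}|Y_{p,i}|,\qquad b_j=\tfrac23\mathbb E\beta_j .
$$

Lemma 2.5 gives $\mathbb E\beta_j\ge\frac j2\min\{\pi_j,\sqrt{q\pi_j/N}\}$. Hence

$$
b_j\ge\tfrac16\min\big\{\sqrt{j/J},\ \sqrt{q/N}\,j^{3/4}J^{-1/4}\big\}.\tag{4.3}
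$$

Call row $p$ *exceptional* if $0<|Y_{p,i}|<\tau$ for some $i$. Call the sample *good* if it has at most $q/J$ exceptional rows and $b_j\le\beta_j\le2b_j$ for all $j$.

By Lemma 2.5, the expected number of exceptional rows is at most $3qJ^{-3/2}$. Markov's and Chebyshev's inequalities show that the sample fails to be good with probability at most $3/\sqrt J+144J^2/q$. This tends to zero as $N\to\infty$.

*Step 2. Storing the signs.* Divide $[0,1/2]$ into $3J$ equal intervals. The tent on each has integral $\gamma=1/(12J)$. Let $[\,\cdot\,]_\rho$ denote coordinatewise truncation to $[-\rho,\rho]$, and let $\xi_{\cdot,i}$ be column $i$ of $\xi$.

On the $i$th group of three intervals, use the following scenario velocities in turn, each multiplied by its tent:

$$
\dot s=\xi_{\cdot,i};\qquad(\dot z,\dot w)=4^{-i}\big([s]_{\gamma\tau/N},[s]_{\gamma/N}\big);\qquad\dot s=-\xi_{\cdot,i}.
$$

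All other components are zero. Conditions $(H_1)$–$(H_3)$ hold, and the true solution stays at zero. At time $1/2$ the SAA state has $s=0$ and

$$
z_p=\omega\sum_i4^{-i}[Y_{p,i}/\tau]_1,\qquad w_p=\frac{\gamma^2}N\sum_i4^{-i}\sigma_{p,i},
$$

where $\omega=\gamma^2\tau/N$ and $\sigma_{p,i}=\operatorname{sign}Y_{p,i}\in\{0,\pm1\}$. In a nonexceptional row, $[Y_{p,i}/\tau]_1=\sigma_{p,i}$ for every $i$.

We shall use the following fact about digits in $\{0,\pm1\}$. If two sequences differ among their first $j$ digits, their sums with weights $4^{-i}$ differ by at least $4^{-j}/3$.

*Step 3. Labels and colours.* For each integer $k$, set

$$
j(k)=\min\{J,\max\{1,k\}\},\qquad d_k=\frac{\omega4^{-k}}3\sqrt{\frac qJ}=\frac{4^{-k}}{432J^{11/2}\sqrt N}.
$$

The *label* $a_k$ of a sample is the matrix $\sigma$ with all columns after $j(k)$ replaced by zero. Thus $a_k$ determines $a_{k-1}$, and $\langle a_k,Y\rangle/N=\beta_{j(k)}$.

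Say that two distinct labels of level $k$ *conflict* if they belong to good samples whose stored vectors $z$ are at distance less than $d_k$. Consider two such samples, with $k\ge1$. In any row that is nonexceptional for both and in which the labels differ, the values $z_p$ differ by at least $\omega4^{-k}/3$. There are therefore at most $q/J$ such rows, and the labels differ in at most $3q/J$ rows altogether.

It follows that a label conflicts with at most $2^q3^{3q}=54^q$ others. For $k\le0$ the same bound holds, since there are at most $3^q$ labels.

Lemma 2.4 with $\mu=1/2$ provides more than $54^q$ vectors in $\mathbb R^{48q}$. By greedy colouring, we assign a unit vector $u_{k,a}$ to each label $a$ of level $k$ so that conflicting labels receive vectors with inner product at most $1/2$.

*Step 4. Amplification.* Let $k_0=\lceil J^{1/4}\rceil$. After time $1/2$, run successive stages $k=2J,2J-1,\dots,-k_0$. For every good sample, stage $k$ will change only $v_{k\bmod2}$, adding to it

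$$
\theta_k\,d_{k-1}\,u_{k-1,a_{k-1}},\qquad\theta_k=\beta_{j(k)}/b_{j(k)}\in[1,2].\tag{4.4}
$$

We construct the stages inductively, maintaining the following property.

$(I_k)$ At the start of stage $k$, good samples with different labels $a_k$ are at distance at least $d_k/2$ in the coordinates $(z,w,v_{(k+1)\bmod2})$.

Property $(I_{2J})$ holds because the vectors $w$ differ by at least $\gamma^24^{-J}/(3N)\ge d_{2J}$.

Assume $(I_k)$. For each good sample, take the segment from its current state to the state obtained by adding (4.4). On this segment, define $h_\xi$ to be

$$
\frac{Ld_k}8\,\langle a_k,\xi\rangle\,u_{k-1,a_{k-1}}
$$

in the component $v_{k\bmod2}$, and zero elsewhere. This value depends on the sample only through $a_k$. By $(I_k)$, the map $h_\xi$ is well defined and $L/2$-Lipschitz on the union of the segments. It is bounded by one for large $N$, since $Ld_k\le N^{-\alpha/2+o(1)}$ uniformly over the stages.

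Extend $h_\xi$ by Lemma 4.1 for $\xi=e_{p,i}$, and put $h_{-\xi}=-h_\xi$. In stage $k$, use $h_\xi$ multiplied by the tent on an interval of length $64/(Lb_{j(k)})$. The mean velocity is zero, and $(H_1)$ and $(H_2)$ hold. The tent has integral $32/(Lb_{j(k)})$, so each good trajectory follows its segment and receives exactly the increment (4.4).

To verify $(I_{k-1})$, take two good samples with different labels of level $k-1$. If these do not conflict, the vectors $z$ are at least $d_{k-1}$ apart. If they conflict, the increments (4.4) are at least $d_{k-1}$ apart, because $\theta^2+\theta'^2-\theta\theta'\ge1$ for $\theta,\theta'\ge1$. For either sample, the earlier increments to the same component have total norm at most

$$
2d_{k-1}(4^{-2}+4^{-4}+\cdots)=\tfrac2{15}d_{k-1}.
$$

The distance is thus at least $\frac{11}{15}d_{k-1}$, which proves $(I_{k-1})$.

*Step 5. Duration and error.* By (4.3), the total duration of the stages is

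$$
\frac{64}L\Big(\frac J{b_J}+\sum_{j=1}^J\frac1{b_j}+\frac{k_0+1}{b_1}\Big)\le\frac CL\Big(J+\sqrt{\frac{NJ}q}\Big)\le\frac12,
$$

provided $C_0$ is large. Set $g=0$ for the remaining time. Then $x^*\equiv0$, while every good sample satisfies

$$
\|x^N(1)\|\ge\tfrac{13}{15}d_{-k_0-1}\ge\frac{4^{J^{1/4}}}{432J^{11/2}\sqrt N}.
$$

Since $4>e$, this exceeds the asserted bound for large $N$. □

## 5. Time-stepping approximation

The time-stepping scheme in [11, Section 4.2] uses the same sample at every step. In each of our examples the data are Lipschitz, so the scheme converges to $x^N$ as the step tends to zero. Since there are only finitely many possible samples, the lower bounds also hold for that scheme at all sufficiently small steps.

In contrast, using each sample only once removes the dependence on $n$ and $L$. We record the standard randomized Euler estimate (cf. [13]) to make the comparison explicit.

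**Proposition 5.1.** Consider a problem in $\mathcal C(n,L)$. Let $t_i=i/N$, and let $\tau_i$ be uniform on $[t_i,t_{i+1}]$, independently of each other and of the sample. Define

$$
x_{i+1}=x_i+N^{-1}g(\tau_i,x_i,\xi_{i+1}),\qquad i=0,\dots,N-1 .
$$

Then $\mathbb E\max_i\|x_i-x^*(t_i)\|\le3e/\sqrt N$.

**Proof.** The sequence

$$
M_k=x_k-x_0-\sum_{i<k}\int_{t_i}^{t_{i+1}}\Phi(t,x_i)\,dt
$$

is a martingale with $\mathbb E\|M_N\|^2\le1/N$. By $(H_1)$ and $(H_3)$, the errors $\varepsilon_k=\|x_k-x^*(t_k)\|$ satisfy

$$
\varepsilon_k\le\|M_k\|+\frac1N+\frac1N\sum_{i<k}\varepsilon_i .
$$

Hence $\max_k\varepsilon_k\le e(\max_k\|M_k\|+1/N)$, and Doob's inequality gives the result. □
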